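\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ric}{Ric}

\title{Dimension-Free Cheeger--Buser Inequalities for Probability Densities,\\ with Applications to Two-Way and Multi-Way Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\rho$ be an $L$-Lipschitz density on $\RR^d$, and weight mass, cuts and energy by $\rho^\alpha$, $\rho^{\alpha+1}$ and $\rho^{\alpha+2}$. Chu, Miller, Walkington and Wang proved that the principal eigenvalue $\lambda_2$ and the optimal sparsity $\Phi$ satisfy $\lambda_2\le O_\alpha(d\max(L\Phi,\Phi^2))$. They expected that $d$ could be lowered to $\sqrt d$, and asked whether the dimension is needed at all.

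We show that it is not: $\lambda_2\le 6(\alpha+3)L\Phi$. For every $d$ and $\alpha$ this is optimal up to an absolute constant. It gives spectral sweep cuts a guarantee that does not deteriorate with the dimension. We also prove $\lambda_k\le 12(\alpha+3)L\Phi_k$ for $k$-way cuts, and dimension-free Buser inequalities for discontinuous densities and for densities on manifolds.
\end{abstract}

\section{Introduction}

When a data set is viewed as a sample from a probability density $\rho$, clustering the data becomes a question about cutting $\rho$. Chu, Miller, Walkington and Wang~\cite{CMWW20} showed that a suitably weighted eigenfunction yields a provably sparse cut of any Lipschitz density. Their guarantee comes from the inequalities
\begin{equation}\label{eq:old}
\Phi^2/4\le\lambda_2\le O_\alpha\big(d\max(L\Phi,\Phi^2)\big).
\end{equation}
The factor $d$ matters, since data is usually high-dimensional. Their paper ends with several problems, including these three:
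\begin{enumerate}
\item Can $d$ be replaced by $\sqrt d$, or even removed?
\item Are there multi-way versions of~\eqref{eq:old}?
\item Is there a version for densities on manifolds of bounded curvature?
\end{enumerate}
We answer all three affirmatively, with constants independent of the dimension. On $\RR^d$ we also remove the term $\Phi^2$ from the upper bound, and we lower the dependence on $\alpha$ from exponential to linear, which is the true order. For the weights $(\rho,\rho^2,\rho^3)$ our result is
\[
\Phi^2/4\le\lambda_2\le 24L\Phi .
\]

\subsection{Definitions}

We use one notation for all our results. Let $M$ be a complete connected Riemannian manifold without boundary, with volume element $dx$. Let $R:M\to[0,\infty)$ be $L$-Lipschitz and put $\Omega=\{R>0\}$. Let $w:\Omega\to[0,\infty)$ be Borel with $0<\int_\Omega w<\infty$. We write $\mu=w\,dx$, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

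\begin{definition}
The \textbf{Lipschitz setting} is the case $M=\RR^d$, $R=\rho$, $w=\rho^\alpha$, where $\rho\ge0$ is $L$-Lipschitz, $\alpha>0$, and $0<\int\rho^\alpha<\infty$. In this setting we put $\beta=\alpha+1$ and $\gamma=\alpha+2$.
\end{definition}

This is the setting of~\eqref{eq:old}. The condition $\alpha>0$ costs nothing, since it follows from $\int_{\RR^d}\rho^\alpha<\infty$ when $\rho$ is a probability density.

\begin{definition}
The \textbf{perimeter} of a Borel set $A\subseteq\Omega$ is
\[
P(A)=\inf\Big\{\liminf_n\int R|\nabla u_n|\,d\mu\ :\ u_n\text{ locally Lipschitz on }\Omega,\ u_n\to\one_A\text{ in }L^1(\mu)\Big\}.
\]
If $0<\mu(A)<\mu(\Omega)$, the \textbf{sparsity} of $A$ is $P(A)/\min(\mu(A),\mu(\Omega\setminus A))$. Its infimum is $\Phi$. The \textbf{$k$-way sparsity} is
\[
\Phi_k=\inf\ \max_{i\le k}P(A_i)/\mu(A_i),
\]
over disjoint sets $A_1,\dots,A_k$ of positive measure. Thus $\Phi_2=\Phi$.
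\end{definition}

For continuous positive $w$, smooth approximation of $BV$ functions~\cite[Chapter 3]{AFP00} identifies $P(A)$ with the usual perimeter in $\Omega$ weighted by $Rw$. So $P(A)$ is at most the $(d-1)$-dimensional integral of $Rw$ over $\partial A\cap\Omega$, with equality for smooth cuts. Our upper bounds on eigenvalues therefore remain true if cuts are measured by that integral, as in~\cite{CMWW20}. So do our Cheeger inequalities, which use the perimeter only through the co-area formula.

\begin{definition}
A \textbf{test function} is a locally Lipschitz $u\in L^2(\mu)$ on $\Omega$ with finite energy $\E(u)=\int R^2|\nabla u|^2d\mu$. Its \textbf{Rayleigh quotient} is $Q(u)=\E(u)/\|u\|^2$. The \textbf{$k$-th eigenvalue} is
\[
\lambda_k=\inf_V\ \max_{0\ne u\in V}Q(u),
\]
over $k$-dimensional subspaces $V\subset L^2(\mu)$ of test functions. In particular $\lambda_2=\inf\{Q(u):\int u\,d\mu=0\}$. A \textbf{sweep cut} of $u$ is a set $\{u>t\}$.
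\end{definition}

In the Lipschitz setting, $\Phi$ and $\lambda_2$ are the optimal $(\alpha,\beta)$-sparsity and the $(\alpha,\gamma)$-principal eigenvalue of~\cite{CMWW20}.

\begin{definition}
A minimizing geodesic $(z_t)_{0\le t\le1}$ of $M$, of length $r$, is \textbf{$s$-short} if it lies in $\Omega$ and $r\le sR(z_t)$ for all $t$.
\end{definition}

\subsection{Past Work}

\textbf{Cheeger and Buser Inequalities for Densities}

For $\alpha=1$, the explicit form of~\eqref{eq:old} stated in~\cite{CMWW20} is $\lambda_2\le24d\max(L\Phi,8\Phi^2)$. Chu, Miller and Walkington~\cite{CMW23} later introduced the radius function $R$ as a separate object. Assuming that $w$ stays within a factor $2$ of $w(x)$ on each ball $B(x,R(x))\subset\RR^d$, they proved
\begin{equation}\label{eq:old2}
\lambda_2\le d\cdot O\big((L+1)\Phi+\Phi^2\big).
\end{equation}
They also asked for one inequality on manifolds containing both~\eqref{eq:old2} and the stronger bound known for log-concave densities. We know of no earlier improvement of the factor $d$ in~\eqref{eq:old} or~\eqref{eq:old2}.

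\textbf{Manifolds}

The original inequalities are due to Cheeger~\cite{Che70} and Buser~\cite{Bus82}. Ledoux~\cite{Led04} proved the dimension-free bound $\lambda_2=O(\sqrt K\Phi+\Phi^2)$ when the Ricci curvature, or its Bakry--\'Emery analogue, is at least $-K$. Klartag~\cite{Kla17} gave a proof in nonnegative curvature based on $L^1$ optimal transport. For multi-way Buser inequalities in nonnegative curvature, with constants depending on $k$, see Liu~\cite{Liu14}.

\textbf{Multi-Way Cuts in Graphs}

Let $H$ be a finite weighted graph with positive degrees, and let $\lambda_k(H)$ be the $k$-th smallest eigenvalue of its normalized Laplacian. There are $k$ disjoint nonempty vertex sets $S_i$ with
\begin{equation}\label{eq:graph}
\operatorname{cut}(S_i)\le C_k\sqrt{\lambda_k(H)}\,\operatorname{vol}(S_i),
\end{equation}
where $C_k$ depends only on $k$. Lee, Oveis Gharan and Trevisan~\cite{LOT14} proved this with $C_k=O(k^2)$, and a recent preprint of Li~\cite{Li26} obtains $C_k=O(\sqrt{\log(k+1)})$. Miclo~\cite{Mic15} carried the result of~\cite{LOT14} over to Markov operators and compact manifolds.

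\textbf{Optimal Transport and Perimeter}

Partial transport with a reward for the mass moved was studied by Caffarelli and McCann~\cite{CM10}. Lott and Villani~\cite{LV07} and Rajala~\cite{Raj12} proved Poincar\'e inequalities by integrating a gradient along a transport of bounded density. The principle that cheap transport between two sets forces a large interface appears in the indeterminacy estimates of~\cite{SS19,CF20,DF21}. Our proof draws on all three ideas.

\subsection{Contributions}

Our main result is the following.

\begin{theorem}\label{thm:main}
\textbf{Dimension-Free Cheeger and Buser:} In the Lipschitz setting,
\[
\Phi^2/4\le\lambda_2\le6(\alpha+3)L\Phi .
\]
Moreover, for every $k\ge2$ and with $C_k$ as in~\eqref{eq:graph},
\[
\Big(\frac{\Phi_k}{11C_k}\Big)^2\le\lambda_k\le12(\alpha+3)L\Phi_k .
\]
\end{theorem}

The inequality $\Phi^2/4\le\lambda_2$ is already in~\cite{CMWW20}. The two upper bounds are the main point.

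\begin{theorem}\label{thm:sweep}
\textbf{Dimension-Free Sweep Cuts:} In the Lipschitz setting, let $u$ be a nonzero test function of mean zero with $Q(u)\le\lambda_2+\eps$. Then $u$ has a sweep cut of sparsity at most $\sqrt{24(\alpha+3)L\Phi+4\eps}$. In particular, for $\alpha=1$ a principal eigenfunction has a sweep cut of sparsity at most $10\sqrt{L\Phi}$.
\end{theorem}

The guarantee in~\cite{CMWW20} is $O(\sqrt{dL\Phi})$. We allow $\eps>0$ because $\lambda_2$ need not be attained.

\begin{theorem}\label{thm:tight}
\textbf{Optimality:} Fix any $d\ge1$ and $\alpha>0$. There is a sequence of $1$-Lipschitz probability densities on $\RR^d$ with $0<\Phi\to0$ and $\lambda_2\ge(1-o(1))(\alpha+1)\Phi$.
\end{theorem}

So in every dimension the best constant in $\lambda_2\le CL\Phi$ lies between $\alpha+1$ and $6(\alpha+3)$. Our last theorem goes beyond the Lipschitz setting.

\begin{theorem}\label{thm:general}
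\textbf{Buser for General Densities on Manifolds:} Suppose $\Ric\ge-K$ on $M$, with $K\ge0$. Let $\Gamma\ge1$ and $s_0\in(0,\infty]$, and suppose that
\[
w(z_0)^{1-t}w(z_1)^t\le\Gamma\,w(z_t)\qquad(0<t<1)
\]
along every $s$-short geodesic with $s<s_0$. Put $\Lambda=1/s_0+L+\sup(\sqrt K R)$, and assume it is finite. Then for all $k\ge2$,
\[
\lambda_k\le80\,\Gamma\max\big(\Lambda\Phi_k,\ 5\Gamma\Phi_k^2\big).
\]
\end{theorem}

Three special cases are worth recording.
\begin{enumerate}
\item \emph{Lipschitz densities on manifolds.} For $R=\rho$ and $w=\rho^\alpha$, inequality~\eqref{eq:lipw} below allows $s_0=1/(\alpha L)$ and $\Gamma=2$. Hence
\[
\lambda_k\le160\max\Big(\big((\alpha+1)L+\sqrt K\sup\rho\big)\Phi_k,\ 10\Phi_k^2\Big).
\]
The quadratic term is needed here, as a constant density on a flat torus shows.

\item \emph{Discontinuous densities.} Under the hypothesis of~\eqref{eq:old2} we may take $s_0=1$ and $\Gamma=2$. This gives $\lambda_k\le160\max((L+1)\Phi_k,10\Phi_k^2)$, so the factor $d$ can be deleted from~\eqref{eq:old2} too.\footnote{The conventions of~\cite{CMW23} differ in two harmless ways. First, cuts there are measured by $\int_{\partial A}Rw$. A partition of unity gives a continuous $\tilde w$ on $\Omega$ with $w\le\tilde w\le4w$, so $P(A)$ is at most four times that integral. Second, $\{R=0\}$ may carry mass there. In that case the functions $\min(1,(nR-1)_+)$ show that $\lambda_2=0$.}

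\item \emph{Classical cases.} Take $R=1$, $L=0$, $s_0=\infty$ and $\Gamma=1$. We recover $\lambda_2=O(\Phi^2)$ for log-concave $w$ on $\RR^d$, and $\lambda_2=O(\sqrt K\Phi+\Phi^2)$ for $w=1$. Together with the second case, this gives a common inequality of the kind requested in~\cite{CMW23}.
\end{enumerate}

\subsection{Differences from Past Work}

\begin{enumerate}
\item The proofs of~\eqref{eq:old} and~\eqref{eq:old2} average the indicator of a cut over balls. The factor $d$ is built into their kernel estimate: any smooth probability density $\phi$ supported in the unit ball has $\int|\nabla\phi|\ge-\int x\cdot\nabla\phi=d$.

\item Theorem~\ref{thm:main} does not follow by applying Ledoux's theorem to the metric $\rho^{-2}dx^2$ and the measure $\mu$. The curvature of this space involves second derivatives of $\rho$, which are uncontrolled. Even where $\rho$ is affine with slope $L$, the Bakry--\'Emery curvature in the direction of $\nabla\rho$ is $-(d-1)L^2$.
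\end{enumerate}

\subsubsection{Technical Contribution}

We replace averaging by matching. Given a cut, we match mass on one side to mass on the other, over distances comparable to $R$, until no further match is possible. As with a maximal matching in a graph, the unmatched parts are then far apart. This gives a test function of small slope.

It remains to show that little mass gets matched. We choose the matching by minimizing squared distance minus a reward of the form $a(x)+a(y)$. The reward lets the matching distance vary with $R$. Because it is a sum, the matching is still an optimal transport for the \emph{original} metric. Hence only the curvature of $M$ enters, and no derivative of $w$ is taken. The moving mass stays below a constant multiple of $\mu$, and all of it must cross the cut. This bounds it by the perimeter.

\section{Paper Organization}

Section~\ref{sec:buser} proves the upper bounds of Theorem~\ref{thm:main} and Theorem~\ref{thm:general}. Section~\ref{sec:cheeger} proves the lower bounds of Theorem~\ref{thm:main}, and Section~\ref{sec:sweep} deduces Theorem~\ref{thm:sweep}. The examples for Theorem~\ref{thm:tight} are in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} lists open problems.

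\section{Dimension-Free Buser Inequality for Densities}\label{sec:buser}

\subsection{A Buser-type Inequality at a Given Scale}

Assume $\Ric\ge-K$ with $K\ge0$, and fix $s>0$. Suppose there is an integrable function $b$ on $(0,1)$ such that every $s$-short geodesic, of length $r$, satisfies
\begin{equation}\label{eq:H}
e^{Kt(1-t)r^2/2}\,w(z_0)^{1-t}w(z_1)^t\le b(t)\,w(z_t)\qquad(0<t<1).
\end{equation}
Let $\kappa\ge\int_0^1b(t)\,dt$, and put $G=1/s+L$.

\begin{theorem}\label{thm:scale}
Put $m_2=s\kappa\Phi$, and $m_k=2s\kappa\Phi_k$ for $k\ge3$. If $m_k<1$, then
\[
\lambda_k\le\frac{4G^2m_k}{1-m_k}.
\]
\end{theorem}

\subsection{Proof Strategy: Matching over Distances Proportional to $R$}

For $x,y\in\Omega$ define
\[
\frac1\theta=\frac1s+\frac L{\sqrt2},\qquad q(x,y)=\sqrt{\frac{R(x)^2+R(y)^2}2},\qquad c(x,y)=\dist(x,y)^2-\theta^2q(x,y)^2 .
\]
We will match $x$ to $y$ only if $c(x,y)\le0$. Let $D(x,y)$ be the infimum of $\int d\ell/R$ over rectifiable paths from $x$ to $y$ in $\Omega$, with $\inf\emptyset=\infty$.

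\begin{lemma}\label{lem:geom}
(a) If $c(x,y)\le0$, every minimizing geodesic from $x$ to $y$ is $s$-short.

(b) If $c(x,y)\ge0$, then $D(x,y)\ge1/G$.
\end{lemma}

\begin{proof}
Write $r=\dist(x,y)$ and $q=q(x,y)>0$.

(a) We have $R(x)\le R(z_t)+Ltr$ and $R(y)\le R(z_t)+L(1-t)r$. The triangle inequality in $\RR^2$ gives $q\le R(z_t)+Lr/\sqrt2$. Since $r\le\theta q$,
\[
R(z_t)\ge q\big(1-L\theta/\sqrt2\big)=\theta q/s .
\]
The right side is positive and at least $r/s$.

(b) Take a path of length $\ell\ge r\ge\theta q$. Compare $R$ with $R(x)$ on its first half and with $R(y)$ on its second half. The average of $R$ along the path is then at most
\[
\frac{R(x)+R(y)}2+\frac{L\ell}4\le q+\frac{L\ell}4\le\ell\Big(\frac1\theta+\frac L4\Big)\le\ell G .
\]
By Jensen's inequality, the integral of $1/R$ along the path is at least $1/G$.
\end{proof}

We need one result from optimal transport. It is due to McCann~\cite{McC97} in $\RR^d$, and to Cordero-Erausquin, McCann and Schmuckenschl\"ager~\cite{CMS01,CMS06} on manifolds. See also~\cite[Chapters 14 and 19]{Vil09}.

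\begin{theorem}[Interpolation inequality]\label{thm:interp}
Let $h_0\,dx$ and $h_1\,dx$ be compactly supported measures of the same finite positive mass on $M$, where $\Ric\ge-K$. Let $\pi$ be a coupling of them that minimizes $\int\dist^2d\pi$. Then $\pi$-almost every pair $(x,y)$ is joined by a unique minimizing geodesic $z_t=z_t(x,y)$. For each $t\in(0,1)$, the image of $\pi$ under $z_t$ has a density $h_t$, and
\[
h_t(z_t)\le e^{Kt(1-t)\dist(x,y)^2/2}\,h_0(x)^{1-t}h_1(y)^t\qquad\text{for $\pi$-almost every }(x,y).
\]
\end{theorem}

In $\RR^d$ this comes from the inequality $\det((1-t)I+tS)\ge(\det S)^t$ for positive semidefinite $S$, applied to the derivative of the optimal map.

\subsection{Key Technical Lemma: Bounding the Matched Mass by the Perimeter}

Write $|\pi|$ for the total mass of a measure $\pi$.

\begin{lemma}\label{lem:cross}
Let $\pi$ be a compactly supported measure on $A\times(\Omega\setminus A)$ whose two marginals are each at most $\mu$. Suppose that $c\le0$ holds $\pi$-almost everywhere, and that $\pi$ minimizes $\int\dist^2d\pi$ among couplings of its marginals. Then
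\[
|\pi|\le s\kappa P(A).
\]
\end{lemma}

\begin{proof}
We may assume $\pi\neq0$. Fix $t\in(0,1)$ and write $r=\dist(x,y)$. The marginal densities satisfy $h_0,h_1\le w$ almost everywhere. By Lemma~\ref{lem:geom}(a), almost all the geodesics in Theorem~\ref{thm:interp} are $s$-short. That theorem and~\eqref{eq:H} therefore give
\[
r\,h_t(z_t)\le s\,b(t)\,R(z_t)w(z_t)\qquad\text{$\pi$-almost everywhere.}
\]
Let $u$ be locally Lipschitz on $\Omega$. At points where $u$ is not differentiable, read $|\nabla u|$ as the pointwise Lipschitz constant. Since $h_t(z_t)>0$ holds $\pi$-almost everywhere,
\[
\int r|\nabla u|(z_t)\,d\pi\le s\,b(t)\int\frac{Rw|\nabla u|}{h_t}(z_t)\,d\pi
=s\,b(t)\int_{\Omega\cap\{h_t>0\}}Rw|\nabla u|\,dx .
\]
Now $|u(x)-u(y)|\le\int_0^1r|\nabla u|(z_t)\,dt$. Integrating in $t$ gives
\[
\int|u(x)-u(y)|\,d\pi\le s\kappa\int R|\nabla u|\,d\mu .
\]
Apply this to any sequence $u_n\to\one_A$ in the definition of $P(A)$. The marginals of $\pi$ are at most $\mu$, so the left side tends to $\int|\one_A(x)-\one_A(y)|\,d\pi=|\pi|$.
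\end{proof}

\subsection{From a Matching to a Test Function}

Let $\F$ be the set of locally Lipschitz $f:\Omega\to[0,1]$ with $R|\nabla f|\le G$ almost everywhere for $dx$. It is closed under minima and under $f\mapsto1-f$. By the Arzel\`a--Ascoli theorem, every sequence in $\F$ has a subsequence converging locally uniformly to a member of $\F$.

\begin{lemma}\label{lem:sep}
If $P(A)<\infty$, there is $f\in\F$ with
\[
\mu(A\cap\{f<1\})\le s\kappa P(A)\qquad\text{and}\qquad\mu(\{f>0\}\setminus A)\le s\kappa P(A).
\]
\end{lemma}

\begin{proof}
Fix $\eps>0$. Choose compact sets $X\subseteq A$ and $Y\subseteq\Omega\setminus A$, each missing at most $\eps$ of the measure of its side. Consider the nonnegative measures on $X\times Y$ whose marginals are at most $\mu|_X$ and $\mu|_Y$. They form a weakly compact set containing $0$, and $c$ is continuous. So one of them, $\pi$, minimizes $\int c\,d\pi$.

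\emph{Little mass is matched.} We have $c\le0$ $\pi$-almost everywhere, since otherwise restricting $\pi$ to $\{c\le0\}$ would lower the cost. The integral $\int q^2d\pi$ depends only on the marginals of $\pi$. Hence $\pi$ minimizes $\int\dist^2d\pi$ among couplings of those marginals. Lemma~\ref{lem:cross} gives $|\pi|\le s\kappa P(A)$.

\emph{The unmatched parts are far apart.} Let $\sigma_0$ be $\mu|_X$ minus the first marginal of $\pi$, and let $\sigma_1$ be $\mu|_Y$ minus the second. Let $X'\subseteq X$ and $Y'\subseteq Y$ be their supports. The first marginal equals $\mu$ on $X\setminus X'$, so $\mu(X\setminus X')\le|\pi|$. Likewise $\mu(Y\setminus Y')\le|\pi|$.

Suppose $c(x,y)<0$ for some $x\in X'$ and $y\in Y'$. Choose neighborhoods $U$ of $x$ and $V$ of $y$ with $c<0$ on $U\times V$. Then
\[
\pi+\mu(\Omega)^{-1}\,\sigma_0|_U\otimes\sigma_1|_V
\]
is admissible and has strictly smaller cost, a contradiction. So $c\ge0$ on $X'\times Y'$, and Lemma~\ref{lem:geom}(b) gives $D(X',Y')\ge1/G$.

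The function $f_\eps=(1-G\,D(\cdot,X'))_+$ lies in $\F$, equals $1$ on $X'$, and vanishes on $Y'$. It satisfies both required bounds up to an additive $\eps$. Let $f$ be a limit of $f_\eps$ along a sequence $\eps\to0$. If $f(x)<1$, then eventually $f_\eps(x)<1$, and similarly if $f(x)>0$. Fatou's lemma finishes the proof.
\end{proof}

\subsection{Bounding the Rayleigh Quotient (Proof of Theorem~\ref{thm:scale} for $k=2$)}

Take $A$ with $0<\mu(A)\le\mu(\Omega)/2$ and $m:=s\kappa P(A)/\mu(A)<1$. Let $f$ be given by Lemma~\ref{lem:sep}, and let $\bar f$ be its $\mu$-average.

\emph{Numerator.} The gradient of $f$ vanishes almost everywhere on $\{f=0\}\cup\{f=1\}$. Hence
\[
\E(f)\le G^2\mu(\{0<f<1\})\le2G^2m\,\mu(A).
\]
\emph{Denominator.} Both $\{f=0\}$ and $\{f=1\}$ have measure at least $(1-m)\mu(A)$. Hence
\[
\|f-\bar f\|^2\ge\big(\bar f^2+(1-\bar f)^2\big)(1-m)\mu(A)\ge\tfrac12(1-m)\mu(A).
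\]
Thus $\lambda_2\le4G^2m/(1-m)$. Now let the sparsity of $A$ tend to $\Phi$. \qed

\subsection{Uncrossing (Proof of Theorem~\ref{thm:scale} for $k\ge3$)}

Fix $m\in(m_k,1)$, and take disjoint sets $A_1,\dots,A_k$ of positive measure with $2s\kappa P(A_i)\le m\mu(A_i)$. The functions that Lemma~\ref{lem:sep} assigns to these sets may overlap. We separate them at no cost by adapting the uncrossing argument used for multiway cuts in graphs (see~\cite{ST04}).

For $f\in\F$ put $N_i(f)=\mu(\{f\ne\one_{A_i}\})$. By compactness and Fatou's lemma, $N_i$ has a minimizer $f_i\in\F$. By Lemma~\ref{lem:sep}, $N_i(f_i)\le m\mu(A_i)$.

Let $i\ne j$ and $f,g\in\F$. Put $f'=\min(f,1-g)$ and $g'=\min(g,1-f)$. We claim that
\begin{equation}\label{eq:uncross}
N_i(f')+N_j(g')\le N_i(f)+N_j(g).
\end{equation}
At a point of $A_i$, the right side counts the two events $f<1$ and $g>0$. The left side counts their union and their intersection, so the counts agree. Points of $A_j$ are symmetric. At all other points, use $f'\le f$ and $g'\le g$. This proves~\eqref{eq:uncross}.

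Consequently, if $f$ minimizes $N_i$, then so does $\min(f,1-f_j)$. Applying this for each $j\ne i$ in turn shows that
\[
g_i=\min\Big(f_i,\ \min_{j\ne i}(1-f_j)\Big)
\]
minimizes $N_i$. Also $g_i+g_j\le f_i+(1-f_i)=1$ for $i\ne j$. So no two of the functions $u_i=(2g_i-1)_+$ are positive at the same point. They are therefore orthogonal both in $L^2(\mu)$ and for $\E$. Each $u_i$ equals $\one_{A_i}$ outside a set of measure at most $m\mu(A_i)$, which gives
\[
\E(u_i)\le4G^2m\,\mu(A_i),\qquad\|u_i\|^2\ge(1-m)\mu(A_i).
\]
Their span shows that $\lambda_k\le4G^2m/(1-m)$. Let $m$ decrease to $m_k$. \qed

\subsection{A Uniform Bound on the Eigenvalues}

The next lemma will remove the quadratic term on $\RR^d$. Part (b) follows Brooks' method for bounding the essential spectrum~\cite{Bro84}.

\begin{lemma}\label{lem:apriori}
In the Lipschitz setting:

(a) Every test function is a limit, in $L^2(\mu)$ and in energy, of Lipschitz functions with compact support in $\Omega$.

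(b) $\lambda_k\le\beta^2L^2/4$ for all $k$.
\end{lemma}

\begin{proof}
(a) Since $\rho$ is Lipschitz and $\rho^\alpha$ is integrable, $\rho$ tends to $0$ at infinity. So $\chi_n=\min(1,(n\rho-1)_+)$ has compact support in $\Omega$. Also $\chi_n\to1$ on $\Omega$, and $\rho|\nabla\chi_n|\le2L\one_{\{\rho\le2/n\}}$. By dominated convergence, $\chi_nu\to u$ in both senses.

(b) First, $\int_\Omega dx/\rho=\infty$. Indeed, take a line that meets $\Omega$. Either it lies in $\Omega$, where $\rho$ is bounded, or it contains an interval of $\Omega$ ending at a zero of the Lipschitz function $\rho$. In both cases the integral of $1/\rho$ along its part in $\Omega$ diverges, and Tonelli's theorem applies. Equivalently, $\rho^{-\beta/2}\notin L^2(\mu)$.

Fix $a,\eps>0$ and put $u_T=(\min(\rho^{-\beta/2},T)-a^{-\beta/2})_+$. Then $\rho|\nabla u_T|\le\frac{\beta L}2(u_T+a^{-\beta/2})$, so
\[
\sqrt{\E(u_T)}\le\frac{\beta L}2\Big(\|u_T\|+a^{-\beta/2}\sqrt{\mu(\Omega)}\Big).
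\]
As $T\to\infty$ we have $\|u_T\|\to\infty$. For large $T$ and then large $n$, we get $Q(\chi_nu_T)\le\beta^2L^2/4+\eps$. This function vanishes outside $\{1/n<\rho<a\}$. Repeat the construction with $1/(2n)$ in place of $a$, and so on, to obtain $k$ such functions with disjoint supports. Then let $\eps\to0$.
\end{proof}

\subsection{Choosing the Scale}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Along an $s$-short geodesic of length $r$,
\[
\rho(z_0)^{1-t}\rho(z_1)^t\le(1-t)\rho(z_0)+t\rho(z_1)\le\rho(z_t)+2t(1-t)Lr\le\rho(z_t)\big(1+2t(1-t)Ls\big).
\]
So $w=\rho^\alpha$ satisfies
\begin{equation}\label{eq:lipw}
w(z_0)^{1-t}w(z_1)^t\le e^{2\alpha Ls\,t(1-t)}\,w(z_t).
\end{equation}
Choose $s=2/((\alpha+2)L)$, so that $2G=(\alpha+4)L$. Then~\eqref{eq:H} holds with $b(t)=e^{4\eta t(1-t)}$, where $\eta=\alpha/(\alpha+2)\in(0,1)$. We have $\int_0^1e^{4t(1-t)}dt=e\int_0^1e^{-v^2}dv<2.04$. Convexity in $\eta$ gives
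\[
\int_0^1b\le1+1.04\,\eta\le1.02(1+\eta)=2.04\,\frac{\alpha+1}{\alpha+2}=:\kappa .
\]
Theorem~\ref{thm:scale} gives $\lambda_k\le m_k(4G^2+\lambda_k)$ when $m_k<1$, and this is trivial when $m_k\ge1$. By Lemma~\ref{lem:apriori}(b), it follows that $\lambda_k\le m_k(4G^2+\beta^2L^2/4)$. Finally,
\[
s\kappa\Big(4G^2+\frac{\beta^2L^2}4\Big)=\frac{1.02(\alpha+1)(5\alpha^2+34\alpha+65)}{(\alpha+2)^2}\,L\le6(\alpha+3)L .
\]
After clearing denominators, the last step reads $0.9\alpha^3+(2.22\alpha^2-4.98\alpha+5.7)\ge0$. This holds because the quadratic has negative discriminant. Substituting the definition of $m_k$ gives both upper bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $\Phi_k<\infty$. Take any $s$ with $1/s>\max(\Lambda,5\Gamma\Phi_k)$. Then $s<s_0$ and $G\le2/s$, and every $s$-short geodesic has $Kr^2\le1$. So~\eqref{eq:H} holds with $b=e^{1/8}\Gamma$, and we may take $\kappa=5\Gamma/4$. Now $m_k\le\frac52s\Gamma\Phi_k\le\frac12$, and Theorem~\ref{thm:scale} gives
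\[
\lambda_k\le8G^2m_k\le80\,\Gamma\Phi_k/s .
\]
Let $1/s$ decrease to $\max(\Lambda,5\Gamma\Phi_k)$.
\end{proof}

\section{Cheeger Inequalities for Densities}\label{sec:cheeger}

For locally Lipschitz $v$ and $t_0<t_1\le\infty$ we have the co-area inequality
\begin{equation}\label{eq:coarea}
\int_{t_0}^{t_1}P(\{v>t\})\,dt\le\int_{\{t_0<v<t_1\}}R|\nabla v|\,d\mu .
\end{equation}
To see this, assume the right side is finite, and approximate $\one_{\{v>t\}}$ by $\min(1,n(v-t)_+)$. This bounds $P(\{v>t\})$, for almost every $t$, by the derivative of the monotone function $t\mapsto\int_{\{t_0<v\le t\}}R|\nabla v|\,d\mu$.

\subsection{Two-Way Cuts}

We include Cheeger's argument~\cite{Che70,CMWW20} for completeness.

\begin{lemma}\label{lem:cheeger}
Every nonzero test function $u$ of mean zero has a sweep cut of sparsity at most $2\sqrt{Q(u)}$. In particular $\Phi^2/4\le\lambda_2$.
\end{lemma}

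\begin{proof}
Let $a$ be a median of $u$. Since $\|u-a\|\ge\|u\|$, one of the two functions $v=(u-a)_\pm$ is nonzero with $Q(v)\le Q(u)$. By~\eqref{eq:coarea} and Cauchy--Schwarz,
\[
\int_0^\infty P(\{v^2>t\})\,dt\le2\|v\|\sqrt{\E(v)}\le2\sqrt{Q(u)}\int_0^\infty\mu(\{v^2>t\})\,dt .
\]
Each set $\{v^2>t\}$ has at most half the total mass. So it has sparsity at most $2\sqrt{Q(u)}$ for a set of $t$ of positive measure. For all but countably many $t$, it agrees up to a null set with a sweep cut of $u$ or with the complement of one.
\end{proof}

\subsection{Multi-Way Cuts}

As in~\cite{Mic15}, we reduce to the graph inequality. We recover sets from a Gaussian smoothing by thresholding, in the manner of~\cite{KNOW14,Nee14}.

\begin{lemma}
In the Lipschitz setting, $\Phi_k\le11C_k\sqrt{\lambda_k}$.
\end{lemma}

\begin{proof}
Fix $\lambda>\lambda_k$. By Lemma~\ref{lem:apriori}(a), there is a $k$-dimensional space $V$ of Lipschitz functions, compactly supported in $\Omega$, on which $Q<\lambda$.

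\emph{The graph.} Fix a small $\eps>0$. Partition $\RR^d$ into finitely many cells $B_j$, namely small cubes and the outside of one large cube, so that each $u\in V$ oscillates by at most $\eps^2\|u\|$ on each cell. Let $Z$ be a standard Gaussian vector. For $x\in\Omega$ put $Y_x=x+\eps\rho(x)Z$ and $\psi_j(x)=\Pr(Y_x\in B_j)$. Let $H$ be the graph on the cells with weights $\int\psi_i\psi_j\,d\mu$.\footnote{This graph has loops, which~\cite{Li26} allows. To use~\eqref{eq:graph} only for loopless graphs, replace each $\psi_j$ by $N$ copies of $\psi_j/N$. Deleting the loops then changes each degree by a factor between $1-1/N$ and $1$, and one lets $N\to\infty$.} For a vertex set $S$ put $f_S=\sum_{j\in S}\psi_j$. Since $\sum_j\psi_j=1$,
\[
\operatorname{vol}(S)=\int f_S\,d\mu,\qquad\operatorname{cut}(S)=\int f_S(1-f_S)\,d\mu .
\]

\emph{Its eigenvalue.} Pick a point $x_j$ in each cell. For $u\in V$ let $\tilde u$ equal $u(x_j)$ on $B_j$. The Rayleigh quotient of the vector $(u(x_j))_j$ in $H$ is
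\[
\int\Var\big(\tilde u(Y_x)\big)\,d\mu(x)\Big/\int\EE\,\tilde u(Y_x)^2\,d\mu(x).
\]
As $\eps\to0$, the quantity $(\tilde u(Y_x)-u(x))/\eps$ tends to $\rho(x)\nabla u(x)\cdot Z$ for almost every $x$. It is bounded by a constant times $1+|Z|$. So the numerator divided by $\eps^2$ tends to $\E(u)$, and the denominator tends to $\|u\|^2$. These are quadratic forms on a finite-dimensional space, so the convergence is uniform on its unit sphere. Hence $\lambda_k(H)\le\eps^2\lambda$ for small $\eps$.

By~\eqref{eq:graph}, there are nonzero functions $f_i=f_{S_i}$, for $i=1,\dots,k$, with $\sum_if_i\le1$ and
\[
\int f_i(1-f_i)\,d\mu\le\delta\int f_i\,d\mu,\qquad\delta=C_k\eps\sqrt\lambda .
\]

\emph{Rounding.} We can write $f_i(x)=F(x,\eps\rho(x))$, where $F(x,\sigma)=\EE\,\one_B(x+\sigma Z)$ for a union of cells $B$. Differentiating the Gaussian density gives
\[
\sigma\nabla_xF=\EE[\one_B(x+\sigma Z)Z],\qquad\sigma\partial_\sigma F=\EE[\one_B(x+\sigma Z)(|Z|^2-d)].
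\]
These have norm at most $1/\sqrt{2\pi}$ and $d$ respectively. Thus $\rho|\nabla f_i|\le1/(\sqrt{2\pi}\,\eps)+dL\le1/(2\eps)$ for small $\eps$.

Where $\frac12<f_i<\frac34$ we have $f_i(1-f_i)\ge\frac3{16}$. By~\eqref{eq:coarea}, there is $t_i\in(\frac12,\frac34)$ such that $A_i=\{f_i>t_i\}$ satisfies
\[
P(A_i)\le4\cdot\frac1{2\eps}\cdot\frac{16}3\,\delta\int f_i\,d\mu=\frac{32}3C_k\sqrt\lambda\int f_i\,d\mu .
\]
Outside $A_i$ we have $f_i\le4f_i(1-f_i)$, so $\mu(A_i)\ge(1-4\delta)\int f_i\,d\mu$. The sets $A_i$ are disjoint because $t_i>\frac12$. Let $\eps\to0$ and then $\lambda\to\lambda_k$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Sweep Cuts are Sparse in Every Dimension (Proof of Theorem~\ref{thm:sweep})}\label{sec:sweep}

By Lemma~\ref{lem:cheeger}, $u$ has a sweep cut of sparsity at most $2\sqrt{\lambda_2+\eps}$. By Theorem~\ref{thm:main}, this is at most $\sqrt{24(\alpha+3)L\Phi+4\eps}$. A principal eigenfunction is locally Lipschitz in $\Omega$ by interior elliptic regularity, so it is a test function with $\eps=0$. For $\alpha=1$ the bound is then $\sqrt{96L\Phi}\le10\sqrt{L\Phi}$. \qed

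\section{The Buser Inequality is Tight: Examples (Proof of Theorem~\ref{thm:tight})}\label{sec:examples}

Our example consists of two cones that barely overlap. In this section $C$ denotes constants depending only on $d$ and $\alpha$. We first check that a single cone has a spectral gap.

\begin{lemma}\label{lem:cone}
Let $\rho_0=(1-|x|)_+$. Every Lipschitz $u$ satisfies $\min_{a\in\RR}\int(u-a)^2\rho_0^\alpha\le C\int\rho_0^\gamma|\nabla u|^2$.
\end{lemma}

\begin{proof}
In the unit ball, $\operatorname{div}(\rho_0^\beta x)=(\beta+d)\rho_0^\beta-\beta\rho_0^\alpha$. For Lipschitz $v$, integration by parts gives
\[
\beta\int v^2\rho_0^\alpha=(\beta+d)\int v^2\rho_0^\beta+2\int v\rho_0^\beta\,x\cdot\nabla v .
\]
Let $B$ be the ball on which $\rho_0>\beta/(2\beta+2d)$. The first term on the right is at most $\frac\beta2\int v^2\rho_0^\alpha+(\beta+d)\int_Bv^2$. The second is at most $\frac\beta4\int v^2\rho_0^\alpha+\frac4\beta\int\rho_0^\gamma|\nabla v|^2$. Take $v$ to be $u$ minus its unweighted average over $B$, and apply the ordinary Poincar\'e inequality on $B$.
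\end{proof}

For small $\eps>0$ define
\[
\rho_\pm(x)=\rho_0\big(x\mp(1-\eps)e_1\big),\qquad\rho=\max(\rho_+,\rho_-).
\]
Then $\rho$ is $1$-Lipschitz. Replacing $\rho$ by $a\rho(\cdot/a)$ preserves $L$, $\Phi$ and $\lambda_2$, so we need not normalize its total mass.

\emph{The cut.} Write $x=(t,y)\in\RR\times\RR^{d-1}$, and omit the integrals over $y$ if $d=1$. Put
\[
g(y)=\rho(0,y)\le\eps,\qquad P_0=\int g^\beta dy,\qquad m_0=\int\rho_0^\alpha .
\]
If $g(y)>0$ then $|y|^2\le2\eps$, so $0<P_0\to0$ as $\eps\to0$. The cut $\{t>0\}$ shows that
\begin{equation}\label{eq:phiup}
\Phi\le(1+o(1))P_0/m_0 .
\end{equation}

\emph{The eigenvalue.} Let $u$ be Lipschitz with $\mu$-average $\bar u$. Let $\bar u_\pm$ be its averages for the measures $\mu_\pm=\rho_\pm^\alpha dx$. Since $\mu\le\mu_++\mu_-$ and $\rho_\pm\le\rho$, Lemma~\ref{lem:cone} gives
\begin{equation}\label{eq:var}
\|u-\bar u\|^2\le\sum_\pm\int\Big(u-\frac{\bar u_++\bar u_-}2\Big)^2d\mu_\pm\le C\E(u)+\frac{m_0}2(\bar u_+-\bar u_-)^2 .
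\end{equation}
If $g(y)>0$ and $0<t\le\frac12$, then
\[
\partial_t\rho(t,y)=\frac{1-\eps-t}{\sqrt{(1-\eps-t)^2+|y|^2}}\ge1-C\eps .
\]
Since $\rho$ is even in $t$ and $\gamma=\beta+1$, it follows that, uniformly in such $y$,
\[
\int_{-1/2}^{1/2}\rho(t,y)^{-\gamma}dt\le\frac{2+o(1)}{\beta\,g(y)^\beta}.
\]
Let $\nu$ be the probability measure with density $4g(y)^\beta/P_0$ on $\{\frac14\le t\le\frac12\}$, and put $a_\pm=\int u(\pm t,y)\,d\nu$. Cauchy--Schwarz along each line parallel to $e_1$ gives
\[
(a_+-a_-)^2\le\int\big(u(t,y)-u(-t,y)\big)^2d\nu\le\frac{2+o(1)}{\beta P_0}\,\E(u).
\]
On the support of $\nu$ we have $\rho_+\ge\frac15$, so $\nu\le(C\eps^\beta/P_0)\,\mu_+$. By Lemma~\ref{lem:cone},
\[
(a_+-\bar u_+)^2\le\int(u-\bar u_+)^2d\nu\le\frac{C\eps^\beta}{P_0}\,\E(u).
\]
The same bound holds for $(a_--\bar u_-)^2$. Insert these three estimates into~\eqref{eq:var} and use $P_0\to0$. Uniformly in $u$,
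\[
\|u-\bar u\|^2\le(1+o(1))\frac{m_0}{\beta P_0}\,\E(u).
\]
By Lemma~\ref{lem:apriori}(a) and~\eqref{eq:phiup}, we conclude that $\lambda_2\ge(1-o(1))\beta P_0/m_0\ge(1-o(1))\beta\Phi$. Finally $\lambda_2>0$, so $\Phi>0$ by Theorem~\ref{thm:main}. \qed

\section{Conclusion and Future Directions}\label{sec:conclusion}

The Buser inequality for Lipschitz densities holds with no dependence on the dimension or on the number of parts. For two parts, its constant has order exactly $\alpha+1$. The same matching argument handles discontinuous densities and manifolds with Ricci curvature bounded below.

We have not determined the exact constant. For the weights $(\rho,\rho^2,\rho^3)$ it lies between $2$ and $24$ in every dimension. Our results also concern only the density itself. They do not address the conjecture of~\cite{CMWW20} that a reweighted spectral clustering of samples converges to the sweep cut. A proof of that conjecture would turn Theorem~\ref{thm:sweep} into a dimension-free guarantee for the limit of that algorithm.

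\end{document}
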